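# Proportional Justified Representation up to One Project at Every Budget: Phragmén's Rule for Additive Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Phragmén's rule funds projects in an order that does not depend on the budget, and on approval ballots it satisfies proportional justified representation (PJR). We extend it to arbitrary additive utilities and costs. The resulting ranking is computable in polynomial time and satisfies PJR up to one project at every budget, where the extra project may be any project of the instance. The proof rests on a form of priceability that implies this axiom. We also study the case where the extra projects must come from the group's own proposal. With $m$ projects, the number that budget monotone rules need in the worst case lies between $\sqrt m-2$ and $O(\sqrt{m\log m})$ for arbitrary costs, and is $O(\log^2 m)$ for unit costs.

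## 1 Introduction

In participatory budgeting (PB), residents vote on which public projects to fund. The amount available may change after the vote, and a project that has been declared a winner should not lose because more money is found. This requirement is known as *budget monotonicity*. It amounts to ranking the projects once and funding an initial segment of the ranking.

Phragmén's rule shows that such a ranking can be proportional when voters only approve or disapprove. This paper asks whether the same is possible when voters say how much they value each project.

**State of the art.** Proportional rankings were introduced by Skowron et al. (2017). In multi-winner voting (MWV), Phragmén's rule satisfies PJR (Brill et al., 2017), as does every priceable committee (Peters and Skowron, 2020). Los, Christoff and Grossi (2022) define PJR and PJR-up-to-one for additive utilities, and prove that Phragmén's rule satisfies PJR with arbitrary costs. Their systematization leaves two gaps. Phragmén's rule is assessed on approval ballots only, because no extension to additive utilities was apparent (Peters et al., 2021). And the link between prices and representation is lost, since they show that priceability no longer implies PJR.

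For a fixed budget, much is now known about additive utilities. Rule X satisfies extended justified representation (EJR) up to one project (Peters et al., 2021). Full justified representation up to one project can be achieved in polynomial time (Neoh and Teh, 2026), and the core up to one project is non-empty (Skowron, 2026b). With unit costs, an expanding approvals rule satisfies PJR exactly (Baharav et al., 2026).

Less is known under budget monotonicity. Brill et al. (2023) strengthen priceability and obtain PJR guarantees for Phragmén's rule, for approval ballots and a restricted class of satisfaction functions. For ranked ballots, monotonicity is compatible with proportionality for solid coalitions, but not with rank-based justified representation (Aziz et al., 2025; Kaźmierowski et al., 2027). Closest to our work is PropRank (Skowron, 2026a), a Phragmén-style ranking rule for additive utilities with quantitative proportionality guarantees. To our knowledge, no budget monotone rule has been shown to satisfy PJR-up-to-one for additive utilities.

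**Contribution.** Our first contribution closes both gaps. We define *Linear Phragmén*, which coincides with Phragmén's rule on approval ballots, and prove that it satisfies PJR-up-to-one at every budget, for all additive utilities and costs (Theorem 1). It even satisfies a stronger axiom, the *pooled core up to one project*, which Rule X fails. The reason is a new form of priceability that implies these axioms (Theorem 2 and Figure 1).

Our second contribution concerns the extra project. Los et al. allow it to be any project, which says little when some member of a group values an outside project very highly. We therefore ask how many of a group's *own* projects it must give up under a budget monotone rule. For arbitrary costs the answer is $\sqrt m$, up to a factor $O(\sqrt{\log m})$ (Theorems 3 and 4). For unit costs, $O(\log^2 m)$ projects suffice (Theorem 5).

$$
\begin{array}{ccccc}
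\text{core} & \Rightarrow & \text{pooled-core-up-to-one} & \Leftarrow & \text{linear priceability}\\
&&\Downarrow&&\\
&&\text{FPJR-up-to-one}&\Rightarrow&\text{PJR-up-to-one}
\end{array}
$$

*Figure 1: Implications for additive utilities and arbitrary costs (Proposition 1 and Theorem 2).*

## 2 Preliminaries

### 2.1 The PB Problem and Rankings

A *PB-instance* consists of a set $N$ of $n$ voters, a set $C$ of $m\ge2$ projects, a cost $\mathrm{cost}(c)>0$ for each project, utilities $u_i:C\to[0,1]$, and a budget $l>0$. All numbers are rational, and every project has positive utility for some voter. Functions on projects extend to sets by summation. Groups of voters are non-empty.

An instance is *approval-based* if all utilities are $0$ or $1$, and has *unit costs* if all costs are $1$. An *MWV-instance* has both properties.

A rule $\mathcal R$ returns one bundle of cost at most $l$. Fixing the rest of the instance, we write $\mathcal R(l)$ for this bundle. The rule is *budget monotone* if $l\le l'$ implies $\mathcal R(l)\subseteq\mathcal R(l')$. A *ranking rule* orders $C$ without looking at $l$ and returns the longest prefix of cost at most $l$. Every ranking rule is budget monotone.

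### 2.2 Voting Rules

We use two known rules and a new one. Ties are broken in any fixed way.

**Phragmén.** Voters earn money at unit rate. As soon as the approvers of an unranked project together hold its cost, they hand over their balances and the project is ranked next.

**Rule X.** Each voter starts with balance $r_i=l/n$. The rule repeatedly selects a project $c$ for which $\sum_i\min(r_i,\rho u_i(c))=\mathrm{cost}(c)$ holds with the least $\rho$, and charges these amounts. It stops when no project can be bought.

**Linear Phragmén.** Each voter $i$ has a balance $r_i$, which starts at $0$ and grows at unit rate. Let $M_i$ be her largest utility for a currently unranked project. Her *bid* for an unranked project $c$ is
$$
r_i\cdot\frac{u_i(c)}{M_i},
$$
or $0$ if $M_i=0$. As soon as the bids for some project add up to its cost, that project is ranked next and every voter pays her bid.

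**Remark 1.** On approval-based instances, Linear Phragmén is Phragmén's rule. Its output does not change when a voter rescales her utilities. Bids that are linear in utility up to a cap also occur in PropRank with parameter $\kappa=0$ (Skowron, 2026a). There the denominator is computed from the balances of groups of voters and does not decrease from one purchase to the next. Ours depends only on the voter's ballot and the unranked projects, and never increases.

**Example 1.** Two voters have utilities $(1,0,\frac12)$ and $(\frac12,1,0)$ for projects $c_1,c_2,c_3$ with costs $6,6,3$. At time $4$ they buy $c_1$, paying $4$ and $2$. Now $M_1=\frac12$, so the first voter bids her whole balance for $c_3$ and buys it at time $7$. The second voter buys $c_2$ at time $8$.

### 2.3 Known Proportionality Axioms

A group $S$ *can afford* $T\subseteq C$ if $\mathrm{cost}(T)\le l|S|/n$. It is *$(\alpha,T)$-cohesive* if moreover $u_i(c)\ge\alpha(c)\ge0$ for all $i\in S$ and $c\in T$. We write $\bar u_S(c)=\max_{i\in S}u_i(c)$.

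**Definition 1** (PJR; Los et al., 2022). A bundle $W$ satisfies *PJR* if $\bar u_S(W)\ge\alpha(T)$ for every $(\alpha,T)$-cohesive group $S$. It satisfies *PJR-up-to-one* if, for every such group, either this inequality holds or $\bar u_S(W\cup\{a\})>\alpha(T)$ for some $a\in C$.

*EJR-up-to-one* asks for the same with $\bar u_S$ replaced by $u_i$ for some $i\in S$. *FPJR-up-to-one*, after the full PJR of Kalayci et al. (2025), keeps $\bar u_S$ but replaces $\alpha(T)$ by $\min_{i\in S}u_i(T)$, for every $S$ that can afford $T$. A bundle $W$ is in the *core* if every $S$ that can afford $T$ has a member with $u_i(W)\ge u_i(T)$.

**Definition 2** (Priceability). A *price system* for $W$ consists of a number $b\ge l$ and payments $p_i(w)\ge0$ for $w\in W$, such that

- $p_i(w)=0$ whenever $u_i(w)=0$;
- $\sum_ip_i(w)=\mathrm{cost}(w)$ for all $w\in W$;
- every leftover $r_i=b/n-p_i(W)$ is non-negative.

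The bundle is *priceable* if some price system has $\sum_{i:u_i(c)>0}r_i\le\mathrm{cost}(c)$ for all $c\notin W$.

A rule satisfies an axiom if its bundle does so on every instance.

## 3 Three Further Axioms for PB

### 3.1 The Pooled Core

PJR arises from EJR by taking the maximum over voters separately for each project. We apply the same step to the core, which requires $\max_{i\in S}\sum_{w\in W}u_i(w)/u_i(T)\ge1$.

**Definition 3** (Pooled core up to one project). Suppose that $S$ can afford $T$ and that $u_i(T)>0$ for all $i\in S$. Put
$$
v(c)=\max_{i\in S}\frac{u_i(c)}{u_i(T)}.
$$
A bundle $W$ satisfies *pooled-core-up-to-one* if, for all such $S$ and $T$, either $v(W)\ge1$ or $v(W\cup\{a\})>1$ for some $a\in C$.

Like the core, this axiom needs neither cohesiveness nor a common utility scale.

**Proposition 1.** *The core implies pooled-core-up-to-one, which implies FPJR-up-to-one, which implies PJR-up-to-one.*

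*Proof.* If $u_i(W)\ge u_i(T)$ for some $i\in S$, then $v(W)\ge1$. Next let $\beta=\min_{i\in S}u_i(T)$. FPJR requires nothing if $\beta=0$, and otherwise $\bar u_S(c)\ge\beta v(c)$ for every $c$. Finally, $\beta\ge\alpha(T)$ when $S$ is $(\alpha,T)$-cohesive. ∎

### 3.2 Linear Priceability

Priceability only distinguishes zero from positive utility, so it lets voters spend their money on projects they hardly value. We constrain instead what they pay per unit of utility.

**Definition 4** (Linear priceability). Let $M_i(W)=\max_{c\notin W}u_i(c)$. A bundle $W$ is *linearly priceable* if it has a price system with $b>l$ such that, for all $c\notin W$ and $w\in W$,
$$
\sum_{i\in N}\frac{r_i}{M_i(W)}\,u_i(c)\le\mathrm{cost}(c),\tag{L1}
$$
$$
\sum_{i\in N}\frac{p_i(w)}{u_i(w)}\,u_i(c)\le\mathrm{cost}(c).\tag{L2}
$$
Terms with denominator zero are omitted, and (L1) is required also when $W$ is empty.

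Condition (L2) says that no loser would collect more than its cost at the rates paid for a winner. On approval-based instances, (L1) is the condition of Definition 2, and (L2) is condition C6 of Brill et al. (2023). On MWV-instances, (L2) is automatic. An inequality like (L1) also appears in the proof of Skowron (2026b).

### 3.3 PJR up to Own Projects

**Definition 5.** A bundle $W$ satisfies *PJR up to $K$ own projects* if, for every $(\alpha,T)$-cohesive group $S$, there is $X\subseteq T$ with $|X|\le K$ and $\bar u_S(W)\ge\alpha(T\setminus X)$.

Here the loss is measured only by the group's proposal. The case $K=0$ is PJR. To verify the axiom it suffices to consider $\alpha(c)=\min_{i\in S}u_i(c)$.

## 4 Proportionality Properties of Rules

Table 1 compares the two rules that accept additive utilities.

| | Rule X | Linear Phragmén |
|---|---|---|
| budget monotonicity | ✗ (Lackner and Skowron, 2023) | **✓ (Thm. 1)** |
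| PJR-up-to-one | ✓ (Los et al., 2022) | **✓ (Thm. 1)** |
| pooled-core-up-to-one | **✗ (Prop. 3)** | **✓ (Thm. 1)** |
| linear priceability | **✗ (Prop. 3, Thm. 2)** | **✓ (Thm. 1)** |
| priceability | ✓ (Peters et al., 2021) | **✗ (Prop. 4)** |
| EJR-up-to-one | ✓ (Peters et al., 2021) | ✗ (Brill et al., 2017) |

*Table 1: Properties for additive utilities and arbitrary costs. Bold entries are proved here.*

**Lemma 1.** *At every moment of Linear Phragmén, the bids for each unranked project add up to at most its cost.*

*Proof.* Between purchases the bids grow continuously, and a purchase takes place as soon as some total reaches its cost. So it suffices to show that buying a project $w$ raises no bid. If $M_i$ stays the same, the bids of voter $i$ do not rise, because her balance does not. If $M_i$ falls, then $u_i(w)$ was equal to $M_i$. She has therefore paid her whole balance, and all her bids are now zero. ∎

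**Theorem 1.** *For arbitrary additive utilities and costs, Linear Phragmén is a polynomial-time ranking rule whose bundle is linearly priceable at every budget. Hence it satisfies pooled-core-up-to-one, FPJR-up-to-one and PJR-up-to-one.*

*Proof.* Every unranked project has a supporter whose bid grows, so all projects are eventually ranked. The next purchase is found by solving one linear equation per project. From one purchase to the next, the balances undergo an affine map whose coefficients have size polynomial in the input. There are $m$ purchases, so all numbers have polynomial size.

Let $W$ be the bundle for budget $l$, and take the payments made by the rule. If $W=C$, any large enough $b$ will do. Otherwise let $z$ be the first project after $W$ in the ranking, bought at time $t$, and put $b=nt$. The voters have paid for $W\cup\{z\}$ by time $t$, so $b\ge\mathrm{cost}(W\cup\{z\})>l$.

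Just before $z$ is paid for, the balances are the leftovers of this price system, and $M_i=M_i(W)$. Lemma 1 at that moment gives (L1). If $w\in W$ and $u_i(w)>0$, then $p_i(w)/u_i(w)$ is the value of $r_i/M_i$ just before $w$ was paid for. Every $c\notin W$ was unranked then, so Lemma 1 gives (L2).

The remaining claims follow from Theorem 2 below and Proposition 1. ∎

The linear form of the bids is forced.

**Proposition 2.** *Let $\varphi:[0,1]\to[0,1]$ satisfy $\varphi(0)=0$ and $\varphi(1)=1$, and let voters bid $r_i\,\varphi(u_i(c)/M_i)$. If $\varphi(x)\ne x$ for some rational $x$, the resulting rule fails PJR-up-to-one.*

*Proof.* Choose a rational $y$ strictly between $x$ and $\varphi(x)$, and a large integer $l$. Take one voter and two types of project. Type A has utility $1$ and cost $1$, and type B has utility $x$ and cost $y$. Include enough copies that each type alone exceeds the budget.

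While both types remain, A is bought when the balance reaches $1$, and B when it reaches $y/\varphi(x)$, which is never if $\varphi(x)=0$. If $x<y<\varphi(x)$, the bundle contains only type B and has utility at most $lx/y$, while the voter can afford utility $l$. If $\varphi(x)<y<x$, it contains only type A and has utility $l$, while she can afford $x\lfloor l/y\rfloor$. For large $l$ the shortfall exceeds $1$ in both cases. ∎

**Proposition 3.** *Rule X fails pooled-core-up-to-one.*

*Proof.* Let $N=\{1,2,3\}$ and $l=3$. Two projects $c,c'$ cost $\frac32$ each and have utility $100^{1-i}$ for voter $i$. A project $d_i$ costs $1$, has utility $100^{1-i}/10$ for voter $i$, and has utility $0$ for the others.

Rule X buys $d_1$ at $\rho=10$, where $c$ and $c'$ would each collect only $1.101$. It then buys $d_2$ at $\rho=1000$, where they would collect only $1.1$, and finally $d_3$. For $S=N$ and $T=\{c,c'\}$, we have $v(W\cup\{a\})\le\frac3{20}+\frac12<1$ for every $a$. ∎

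## 5 Relations Between Axioms

We first prove the implication behind Theorem 1. We then study how far its guarantee can be strengthened under budget monotonicity.

### 5.1 Linear Priceability and the Pooled Core

**Theorem 2.** *Every linearly priceable bundle satisfies pooled-core-up-to-one.*

*Proof.* Let $S$, $T$ and $v$ be as in Definition 3, and suppose $v(W)<1$. Conditions (L1) and (L2) are unchanged when a voter's utilities are rescaled. So we may assume that $u_i(T)=1$ for all $i\in S$, and then $v=\bar u_S$.

Put $\delta=1-v(T\cap W)>0$. Every $i\in S$ has $u_i(T\setminus W)\ge\delta$. In particular $T\setminus W\neq\emptyset$ and $M_i(W)>0$. Let $q=\mathrm{cost}(T\setminus W)/\delta$.

Consider non-negative numbers $\rho_i$ with $\sum_i\rho_iu_i(c)\le\mathrm{cost}(c)$ for all $c\notin W$. Summing over $c\in T\setminus W$ gives
$$
\sum_{i\in S}\rho_i\le q.\tag{1}
$$
By (L2) and (1), the group pays at most $q\,v(w)$ for each $w\in W$. By (L1) and (1), its total leftover is at most $q\max_{i\in S}M_i(W)=q\,v(a)$, where $a$ maximizes $v$ outside $W$. The group also pays at most $\mathrm{cost}(T\cap W)$ for the projects in $T\cap W$. Since $b>l$,
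$$
\mathrm{cost}(T)<\frac{b|S|}{n}\le\mathrm{cost}(T\cap W)+q\bigl(v(W\setminus T)+v(a)\bigr).
$$
Thus $v(W\setminus T)+v(a)>\delta$, which says that $v(W\cup\{a\})>1$. ∎

### 5.2 Budget Monotonicity and Own Projects: Arbitrary Costs

The extra project in Theorem 1 cannot be replaced by any constant number of own projects. The obstacle is familiar from knapsack problems with unknown capacity (Megow and Mestre, 2013): a ranking stalls while it waits for an expensive project.

**Theorem 3.** *Let $K\ge0$ be an integer with $(K+1)(K+3)\le m$, which holds whenever $K\le\sqrt m-2$. With arbitrary costs, no budget monotone rule satisfies PJR up to $K$ own projects on all instances with $m$ projects, even with one voter.*

*Proof.* There are $K+1$ large projects of cost $K+2$ and utility $1$. The other projects are small, with cost $1$ and utility $1/m$. There are at least $(K+1)(K+2)$ of them, and their total utility is below $1$.

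At budget $(K+1)(K+2)$ the voter can afford all large projects, so at least one must be selected. Let $l\ge K+2$ be the least integer budget at which a large project is selected. By monotonicity, $\mathcal R(l-1)$ consists of at most $l-K-2$ small projects. At that budget the voter can afford $l-1$ small projects, so she is owed at least $l-1-K$ of them, a contradiction. ∎

**Proposition 4.** *No budget monotone rule satisfies both priceability and PJR-up-to-one. No budget monotone rule satisfies PJR, even for unit costs.*

*Proof.* Take the instance above with $K=1$ and $m=8$. PJR-up-to-one forces a large project at budget $6$. With $l$ as above, $\mathcal R(l-1)$ costs at most $l-3$. Any price system for it has leftover at least $2$, although a project of cost $1$ is unselected.

For the second claim we adapt an argument of Aziz et al. (2025) for ranked ballots. Each of four voters has utility $\frac12$ for a common project and utility $1$ for a private project that nobody else values. At budget $2$ the common project must be selected, since otherwise two voters receive nothing. At budget $4$ all four private projects must be selected, which excludes it. ∎

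Theorem 3 is nearly tight. We restart an expanding approvals rule (Aziz and Lee, 2020; Baharav et al., 2026) along a slowly growing sequence of budgets.

**Theorem 4.** *For arbitrary additive utilities and costs, some polynomial-time ranking rule satisfies PJR up to $\bigl\lceil4\sqrt{m\lceil\log_2m\rceil}\,\bigr\rceil$ own projects.*

*Proof.* Put $L=\lceil\log_2m\rceil$, $d=\lceil\sqrt{m/L}\,\rceil$ and $K=\lceil4\sqrt{mL}\,\rceil$. Then $d\le m$ and $2m/d+dL\le K$. Let $t_j=(1+1/d)^j$ for $j\in\mathbb Z$.

In epoch $j$, each voter receives $t_j-t_{j-1}$ units of money. We go through the positive ratios $\theta=u_i(c)/\mathrm{cost}(c)$ in decreasing order. For each $\theta$, while the voters with $u_i(c)\ge\theta\,\mathrm{cost}(c)$ can together pay for some unranked $c$, we rank $c$ and charge its cost to them. Money left at the end of an epoch is discarded.

Nothing is bought while $n(t_j-t_{j-1})$ is below the least cost, and everything is bought once $t_j-t_{j-1}\ge\mathrm{cost}(C)$. So only polynomially many epochs matter.

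Let $W$ be the bundle for budget $l$, and let $S$ be $(\alpha,T)$-cohesive. We may assume that $\alpha(c)=\min_{i\in S}u_i(c)>0$ on $T$ and that $|T|>K$. Let $X$ consist of the $K$ most expensive projects of $T$, and put $T'=T\setminus X$. If $T'\subseteq W$ we are done. Otherwise choose $c\in T'\setminus W$ maximizing $\theta=\alpha(c)/\mathrm{cost}(c)$.

Let $J$ be the largest integer with $t_J\le\mathrm{cost}(T)/|S|$. The projects bought up to epoch $J$ cost at most $nt_J\le l$, so they lie in $W$. In each of these epochs $c$ stays unranked, so $S$ holds less than $\mathrm{cost}(c)$ once the ratio $\theta$ has been processed. Up to that point of the epoch, $S$ has paid only for projects $w$ with $\bar u_S(w)\ge\theta\,\mathrm{cost}(w)$.

We have $t_J|S|\ge(1-1/d)\,\mathrm{cost}(T)$ and $t_{J-dL}\le t_J/2^L\le t_J/d$. In the $dL$ epochs ending with $J$, the payments of $S$ for such projects are therefore at least
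$$
\Bigl(1-\frac2d\Bigr)\mathrm{cost}(T)-dL\,\mathrm{cost}(c)\ \ge\ \mathrm{cost}(T)-\Bigl(\frac{2m}d+dL\Bigr)\frac{\mathrm{cost}(X)}K\ \ge\ \mathrm{cost}(T').
$$
The first inequality holds because $\mathrm{cost}(X)/K$ is at least both $\mathrm{cost}(T)/m$ and $\mathrm{cost}(c)$.

At most $\mathrm{cost}(T'\cap W)$ of this money went to projects in $T'$. Hence
$$
\bar u_S(W\setminus T')\ge\theta\,\mathrm{cost}(T'\setminus W)\ge\alpha(T'\setminus W).
$$
Adding $\bar u_S(T'\cap W)\ge\alpha(T'\cap W)$ completes the proof. ∎

### 5.3 Budget Monotonicity and Own Projects: Unit Costs

With unit costs the bound improves exponentially, with no dependence on the number of voters or the range of utilities.

**Theorem 5.** *For unit costs, arbitrary additive utilities and any integer $2\le k\le m$, one can compute in polynomial time a ranking that satisfies PJR up to $35\lceil\log_2k\rceil^2+8$ own projects at every budget $l\le k$. The choice $k=m$ covers all budgets.*

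The difficulty is that many small groups may be saving for valuable projects at the same time. Their savings are then withheld from a large group to which they all belong. We let a fictitious bank buy such projects in advance, and let the beneficiaries repay with interest. The interest makes the bank's capital grow geometrically whenever demand exceeds it.

**The construction.** Put $L=\lceil\log_2k\rceil$ and $\eta=1/(2L)$, so that $(1+\eta)^L<2$. Let $\mu$ be the least positive utility in the profile. Each voter has a balance $r_i$, initially $0$, and a *ceiling* $h_i$, initially $\mu$. The bank starts with $2$ units of money.

There are $L$ stages. Stage $s$ uses the group size $g_s=\lceil n/2^s\rceil$ and begins by multiplying all ceilings by $1+\eta$. It then proceeds in rounds of two steps.

1. *Loans.* An *offer* is a triple $(G,D,a)$, where $G$ is a set of exactly $g_s$ voters, $D$ is a set of two unranked projects, and $a=\min_{i\in G,c\in D}u_i(c)$ exceeds $h_i$ for every $i\in G$. While an offer exists and the bank holds at least $2$, take an offer with the largest $a$. The bank pays $2$, both projects are ranked, and $h_i$ is set to $a$ for all $i\in G$. This step takes no time.
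2. *Market.* Time advances by $2(1+\eta)/g_s$, and voters earn money at unit rate. The income of this round's borrowers goes to the bank, and all other income goes to the balances. Each voter bids $r_i\min(1,u_i(c)/h_i)$ for each unranked $c$. As soon as the bids for a project add up to $1$, it is ranked and the bids are paid.

A round is the last of its stage if no offer remains after its first step. After stage $L$, the market runs alone, with all income going to the balances, until every project is ranked.

**Lemma 2.** *The construction has the following properties.*

1. *The bids for an unranked project never exceed $1$ in total.*
2. *At most $nt+2$ projects are ranked by time $t$.*
3. *At most $5L^2$ rounds begin by time $(k-2)/n$.*
4. *The ranking is computable in polynomial time.*

*Proof.* Ceilings never fall, so bids never jump upwards. This gives the first claim.

During a loan step no new offers appear, so the accepted values $a$ do not increase. A borrower's new ceiling therefore excludes her from further offers in that round. Thus the groups $G$ of a round are disjoint, and each loan returns $2(1+\eta)$ by the end of the round. Neither the bank nor any voter is ever in deficit, and the total money supplied by time $t$ is $nt+2$. This gives the second claim.

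The bank's capital at the start of a round never decreases. Suppose that a round begins by time $(k-2)/n$ with capital $B\ge2$, and is not the last of its stage. It makes $\lfloor B/2\rfloor\ge B/4$ loans, so it multiplies the capital by at least $1+\eta/2$. It ranks at most $k$ projects in its loan step, so $B<k+2\le2k$. If there are $F\ge1$ such rounds, then
$$
\Bigl(1+\frac1{4L}\Bigr)^{F-1}<k\le2^L,
$$
and so $F\le4L^2$. At most $L$ other rounds exist, which gives the third claim.

The same argument with $B<m+2$ bounds the total number of rounds by $O(L\log m)$. A best offer is found by trying all pairs $D$ and all utility values $a$, and counting the voters with $\min_{c\in D}u_i(c)\ge a>h_i$. The market is simulated as in Theorem 1. ∎

*Proof of Theorem 5.* Budgets above $m$ select every project. So let $l\le k$, and let $S$ be $(\alpha,T)$-cohesive with $\alpha(c)=\min_{i\in S}u_i(c)$. If $l\le2$, take $X=T$. Otherwise let $V$ be the set of projects ranked by time $t=(l-2)/n$. By Lemma 2, $V$ is contained in the bundle for $l$. We consider the process only up to time $t$.

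Choose a member of $S$ whose ceiling $h^*$ at time $t$ is largest. Let $D^*$ be the pair bought by her latest loan, or $\emptyset$ if she has had none. Since $(1+\eta)^L<2$,
$$
h^*\le\bar u_S(D^*)\ \text{ if }D^*\ne\emptyset,\qquad h^*\le2\mu\ \text{ otherwise.}\tag{2}
$$

Put $T'=\{c\in T\setminus D^*:\alpha(c)>0\}$ and $K'=35L^2+6$. If $|T'\setminus V|\le K'$, then $X=(T\cap D^*)\cup(T'\setminus V)$ works. Otherwise let $\theta\ge\mu$ be the second largest value of $\alpha$ on $T'\setminus V$, counted with multiplicity. For $w\in V$ define
$$
f(w)=\begin{cases}\bar u_S(w)/\theta&\text{if }w\notin T',\\[2pt]1+\bigl(\bar u_S(w)-\alpha(w)\bigr)/\theta&\text{if }w\in T'.\end{cases}
$$
We will bound the total income of $S$ by
$$
t|S|\le f(V)+35L^2+4.\tag{3}
$$

*Lagging voters.* Consider a round of stage $s$. Let $\beta\ge\theta$ be the second largest value of $\alpha$ among the projects of $T'$ that are unranked when the round begins. Call $i\in S$ *lagging* in this round if $h_i<(1+\eta)\beta$ when it begins.

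At most $2g_s$ voters are lagging. For $s=1$ this holds because $n\le2g_1$. For $s>1$, each lagging voter had a ceiling below $\beta$ after the last loan step of stage $s-1$. Two projects that all of $S$ value at least $\beta$ were unranked then, and no offer remained. So there are fewer than $g_{s-1}\le2g_s$ lagging voters. Their income in the round is at most $4(1+\eta)\le6$.

After stage $L$, call $i\in S$ lagging if $h_i<\theta$. By the same argument there are at most $g_L-1<n/k$ such voters, and by time $t$ they earn at most $1$ in total. Altogether, the income earned by voters while lagging is at most $30L^2+1$.

*Accounting.* Some project of $T'\setminus V$ has value at least $\theta$ for all of $S$. The bids for it never exceed $1$, so at all times
$$
\sum_{i\in S:\,h_i\ge\theta}\frac{r_i}{h_i}\le\frac1\theta.\tag{4}
$$
We divide the income of $S$ into four parts.

(a) *Repayments by lagging voters, market payments made while $h_i<\theta$, and final balances of voters with $h_i<\theta$.* Ceilings never fall, so all this money was earned while its owner was lagging. It totals at most $30L^2+1$.

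(b) *Market payments made while $h_i\ge\theta$.* By (4), those for a project $w$ total at most $\min(1,\bar u_S(w)/\theta)\le f(w)$.

(c) *Repayments by voters who are not lagging.* For a loan $(G,D,a)$ these total at most $1+\eta$ per project of $D$. If $G$ contains a member $i\in S$ who is not lagging, then $a>h_i\ge(1+\eta)\beta$ before the loan, so $\bar u_S(w)>(1+\eta)\beta$ for both $w\in D$. Hence $f(w)\ge1+\eta$ if $w\notin T'$, and also if $w\in T'$ and $\alpha(w)\le\beta$. At most one project per round has $w\in T'$ and $\alpha(w)>\beta$, and it has $f(w)\ge1$.

We charge these repayments to the values $f(w)$, with an excess of at most $\eta\le1$ per round. The only exception is the loan for $D^*$, whose repayments we bound directly by $2(1+\eta)\le3$.

(d) *Final balances of voters with $h_i\ge\theta$.* By (4), these total at most $h^*/\theta$. By (2), this is at most $f(D^*)$ if $D^*\neq\emptyset$, and at most $2$ otherwise.

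Each $f(w)$ is non-negative and has been used at most once. The other terms add up to at most $(30L^2+1)+5L^2+3$. This proves (3).

*Conclusion.* Since $S$ can afford $T$, we have $t|S|\ge|T'|-2$. Moreover,
$$
f(V)=|T'\cap V|+\frac{\bar u_S(V)-\alpha(T'\cap V)}{\theta}.
$$
Substituting both into (3) gives
$$
\bar u_S(V)\ge\alpha(T'\cap V)+\theta\bigl(|T'\setminus V|-K'\bigr).
$$
Let $X$ consist of $T\cap D^*$ and the $K'$ projects of $T'\setminus V$ with the largest $\alpha$. Every other project of $T'\setminus V$ has $\alpha\le\theta$. Hence $\bar u_S(V)\ge\alpha(T\setminus X)$, and $|X|\le35L^2+8$. ∎

## 6 Conclusions and Future Work

Phragmén's rule and the implication from prices to representation both extend to additive utilities, up to one project. The pooled core separates the extended rule from Rule X in the opposite direction to EJR. When the loss must be counted in a group's own projects, unequal costs raise it from at most polylogarithmic to about $\sqrt m$.

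Two questions remain open. Theorems 3 and 4 differ by a factor $O(\sqrt{\log m})$. For unit costs we have only ruled out $K=0$, and we do not know whether a constant number of own projects suffices.
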